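# The Exact Price of Least-Privilege Learning for Attributes of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Stadler et al. (2024) proved that, when all labels are uncertain, a representation that leaks at most $\gamma$ bits beyond the task label has at most $\gamma$ bits of utility. Their adversary may target attributes that depend on the outcome of the label noise. We ask what remains of this limit when the attribute must be a possibly randomised function of the user's record. For every budget $\gamma$ and number of classes $k$, we determine *exactly* the worst-case factor by which least privilege increases the Bayes error. The factor is infinite below $\log(2-1/k)$ bits and finite above. The original formalisation puts this threshold at $\log k$ bits. An explicit rule based on the odds of the two likeliest labels is optimal. For balanced tasks with Bayes error $\varepsilon$, we show that the worst-case accuracy above chance has order $\min\{1,(2^\gamma-1)/(1+k\varepsilon)\}$. Finally, we show that repairing leaked attributes one at a time reaches the optimal guarantee, up to an additive slack, in a number of rounds independent of the number of attributes.

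## 1 Introduction

A user who sends a representation of their data to a service provider would like it to reveal the task label and little else. Stadler et al. (2024) formalised this wish as the least-privilege principle (LPP): the representation may raise the chance of guessing any attribute by at most a factor $2^\gamma$ over what the label allows. They proved that if every label has positive probability for every record, then utility is at most $\gamma$. With ten balanced classes and two bits of leakage, accuracy cannot exceed 40%, even if only one label in a million is wrong.

**Which Attribute Leaks?** Informally, Stadler et al. think of an attribute as a function of the input. Their definition also admits attributes that depend jointly on the input and on the noisy label, and the standard extremal attribute is of this second kind. It encodes the record when the label takes one particular value, and is a long random string otherwise (Issa et al., 2020; Liao et al., 2019). Its value changes when an annotator slips, although nothing about the user has changed.

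**The Question.** What does it cost to protect all attributes *of the record*? We keep the distributional assumption, the utility measure, the adversary and the inference gain of Stadler et al. We require only that the attribute be independent of the label noise.

**Contributions.**

1. We show that label noise alone does not force large leakage about the record, whereas records on decision boundaries force leakage for every useful representation (Propositions 1 and 2).
2. We determine the exact worst-case ratio of the best least-privilege error to the Bayes error, with an optimal feature map (Theorem 2). We also solve the variant in which the provider never sees the label (Theorem 1).
3. We characterise the trade-off between leakage, utility and noise level up to universal constants (Theorem 3). All three theorems remain true for deterministic attributes (Proposition 3).
4. When the posterior is unknown, we give a repair procedure that ends the "whack-a-mole" effect observed by Stadler et al., up to an additive slack (Theorem 4). No distribution-free learner can avoid such a slack (Proposition 4).

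**Related Work.** The LPP bounds the conditional maximal leakage of Issa et al. (2020). Liao et al. (2019) mention the Markov condition that we impose, but absorb it into the larger attribute class and evaluate only the latter. Zhao et al. (2020) and He et al. (2026) study the protection of one fixed attribute. Wang et al. (2019) compare what predictions and labels reveal about one attribute; Section 3.2 takes the worst case of that comparison. In cryptography, private approximations must likewise reveal no more than the exact answer (Feigenbaum et al., 2001), and one leaked bit can change what is feasible (Halevi et al., 2001). There the answer is deterministic and the obstacle is computational.

We use three existing ideas. Lemma 1 is a multiplicative form of Blackwell's (1953) theorem, of a type familiar from the comparison of channels and measurements (Buscemi, 2018; Skrzypczyk & Linden, 2019; Takagi & Regula, 2019). The factor two at $\gamma=0$ in Theorem 1 is that of Cover & Hart (1967). Theorem 4 uses the boosting argument behind multicalibration and outcome indistinguishability (Hébert-Johnson et al., 2018; Kim et al., 2019; Dwork et al., 2021). To our knowledge, the threshold, the optimal trade-offs and the top-two rule are new.

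## 2 Problem Setup

**Notation.** A record $X$ has full support on a finite set $\mathbb X$. Its label $Y$ lies in $[k]=\{1,\dots,k\}$, with $k\ge2$, and has posterior $p_x(y)=\Pr[Y=y\mid X=x]$. A feature map is a channel $Q(z\mid x)$ whose finite-valued output $Z$ satisfies $Y-X-Z$. It is a *classifier* if $Z\in[k]$. We write

$$V(S\mid W)=\sum_w\max_s\Pr[S=s,W=w]$$

for the best probability of guessing $S$ from $W$. The function $\log$ has base two, and $\lambda=2^\gamma\ge1$ throughout.

**Assumptions on the Data Distribution.** Like Stadler et al., we assume that $p_x(y)>0$ for all $x$ and $y$. Every worst case over distributions ranges over all finite $\mathbb X$ and respects this assumption.

**Utility Measure.** The error of a representation is $\mathrm{err}(Z)=1-V(Y\mid Z)$. The Bayes error is $\mathrm{err}^*=\mathrm{err}(X)>0$. For uniform labels, the utility $I_\infty(Y;Z)$ equals $\log(kV(Y\mid Z))$.

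**The Original Limit.** The LPP requires $V(S\mid Y,Z)\le\lambda V(S\mid Y)$ for all $S$ with $S-(X,Y)-Z$. Stadler et al. show that this is equivalent to $\mathcal L(X\to Z)\le\gamma$, where $\mathcal L(X\to Z)=\log\sum_z\max_xQ(z\mid x)$. For uniform labels, $kV(Y\mid Z)\le2^{\mathcal L(X\to Z)}$, and so the LPP implies

$$V(Y\mid Z)-\frac1k\le\frac{\lambda-1}{k}.\tag{1}$$

## 3 The Least-Privilege Principle for Record Attributes

### 3.1 Leakage Measure

A *record attribute* is a finite-valued $S$ with $S-X-(Y,Z)$. It is generated by an arbitrary channel $\sigma(s\mid x)$. This class contains every function of the record, and every judgement of it by an independent annotator.

**Definition 1 (Record LPP).** A feature map satisfies the record LPP with parameter $\gamma$ if

$$\Lambda(Z)\triangleq\sup_{S:\ S-X-(Y,Z)}\log\frac{V(S\mid Y,Z)}{V(S\mid Y)}\le\gamma .$$

We write $\Lambda^\circ(Z)$ for the same supremum with numerator $V(S\mid Z)$.

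We have $\Lambda^\circ(Z)\le\Lambda(Z)\le\mathcal L(X\to Z)$. Both new quantities are given by linear programs.

**Lemma 1 (Simulation).** *Let $W$ be $Z$ or $(Y,Z)$. Call a nonnegative matrix $R$ a $\lambda$-simulator for $W$ if*

$$\sum_wR(y';w)\le\lambda\ \ \text{for all }y',\qquad\Pr[W=w\mid X=x]\le\sum_{y'}p_x(y')R(y';w)\ \ \text{for all }x,w.\tag{2}$$

*The supremum of $V(S\mid W)/V(S\mid Y)$ over record attributes is the least $\lambda$ for which a $\lambda$-simulator exists.*

All proofs are in Appendix A. Our main object is the following quantity.

**Definition 2 (Price of Least Privilege).** Let

$$\rho_k(\gamma)=\sup_{P_{X,Y}}\ \inf_{Z:\ \Lambda(Z)\le\gamma}\frac{\mathrm{err}(Z)}{\mathrm{err}^*},$$

and define $\rho_k^\circ(\gamma)$ in the same way from $\Lambda^\circ$.

Both prices equal one for $\gamma\ge\log k$, since every classifier has $\mathcal L(X\to Z)\le\log k$. Under the original LPP, (1) makes the price infinite for every $\gamma<\log k$.

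### 3.2 Strawman Approach: Withholding the Label

Suppose first that the provider sees only $Z$, so that the label serves only as a benchmark. The user can then release a fresh sample $Y'\sim p_X$, which reveals exactly as much about any record attribute as $Y$ does.

**Theorem 1 (Price When the Label Is Withheld).** *For $1\le\lambda\le k$,*

$$\rho_k^\circ(\gamma)=1+\left(\sqrt\lambda-\sqrt{\frac{k(\lambda-1)}{k-1}}\right)^2\le2.$$

This guarantee says nothing about a provider that later obtains the label. The pair $(Y,Y')$ shows whether the record is ambiguous, and between which classes. We therefore return to the adversary of Stadler et al., who holds both $Y$ and $Z$.

### 3.3 The Record LPP and Utility Trade-Off

**Label Noise.** The original limit can fail by an arbitrarily large margin for record attributes.

**Proposition 1.** *Let $T=T(X)$ be a Bayes classifier. Then*

$$2^{\Lambda(T)}\le\max_{t\in T(\mathbb X)}\ \sum_y\ \max_{x:\,T(x)=t}\frac{p_x(y)}{p_x(t)}.$$

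*In particular, if $p_x$ depends only on $T(x)$ and $p_x(T(x))\ge1-\eta$ for all $x$, then $\Lambda(T)\le\log\frac1{1-\eta}$.*

With 1000 balanced classes and 1% symmetric noise, the Bayes classifier leaks 9.97 bits under the original LPP. It leaks less than 0.015 bits about any record attribute. This includes the maximally revealing attribute in the appendix of Stadler et al. Their theorem is correct, but here its witness must depend on the label noise.

**Ambiguous Records.** Part of the limit survives for a different reason. Define the *tie graph* on $[k]$ by joining two labels if both maximise $p_x$ for some record $x$.

**Proposition 2.** *If the tie graph is connected, every feature map satisfies*

$$2^{\Lambda(Z)}-1\ge\frac{2^{\mathcal L(X\to Z)}-1}{k}.$$

*For uniform labels, it follows that $V(Y\mid Z)-1/k\le2^{\Lambda(Z)}-1$.*

On such tasks, accuracy tending to one requires $\lambda\ge2-1/k$, however rare the tied records are. Our main result shows that this is the exact threshold and gives the price above it.

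**The Optimal Feature Map.** Let $\beta=(\lambda-1)/(k-1)$, so that the threshold is $\beta=1/k$. Define

$$c=\begin{cases}\beta&\text{if }\ \tfrac12\le\beta\le1,\\[2pt]\dfrac{k\beta-1}{k-2}&\text{if }\ \tfrac1k<\beta<\tfrac12,\end{cases}\qquad\qquad b=\beta-c\ge0.\tag{3}$$

Given $x$, let $y_1$ and $y_2$ be the two likeliest labels, and let $r=p_x(y_1)/p_x(y_2)\ge1$. The *top-two rule* outputs

- $y_1$ with probability $Q_1=\min\{1,\ b+cr\}$,
- $y_2$ with probability $Q_2=\min\{1-Q_1,\ b+c/r\}$,
- a uniformly random other label with the remaining probability.

**Theorem 2 (Exact Price of Least Privilege).** *Let $1\le\lambda\le k$. In the two cases of (3),*

$$\rho_k(\gamma)=1+\max_{r\ge1}\left\{(r-1)\bigl(1-\beta-c(r-1)\bigr)+\Bigl(1-2\beta-c\,\frac{(r-1)^2}{r}\Bigr)_+\right\}.\tag{4}$$

*On every distribution, the top-two rule has $\Lambda(Z)\le\gamma$ and $\Pr[Z\ne Y]\le\rho_k(\gamma)\,\mathrm{err}^*$. In all other cases, $\rho_k(\gamma)=\infty$.*

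**Interpretation.** The first term in braces has maximum $(1-\beta)^2/(4c)$, and the second lies between $0$ and $(1-2\beta)_+$. This has three consequences.

- For $\lambda\ge(k+1)/2$, the price is $(1+\beta)^2/(4\beta)\le9/8$.
- For binary tasks, the price is infinite below $\log(3/2)\approx0.585$ bits. At that budget it drops to $9/8$.
- For fixed $\gamma>1$ and $k\to\infty$, the price is asymptotic to $k/(4(2^\gamma-2))$. By Theorem 1, this growth in $k$ is due entirely to the provider holding the label.

Table 1 evaluates the formulas for a ten-class task.

| Budget $\gamma$ | Original LPP: error at least | Record LPP: error at most | Label withheld: error at most |
|---|---|---|---|
| 0 | 90% | 90% | 2% |
| 1 | 80% | 15.6% | 1.13% |
| 2 | 60% | 1.58% | 1.04% |
| 3 | 20% | 1.02% | 1.01% |

*Table 1: Bounds on the best achievable error, valid for every task with ten balanced classes and Bayes error 1%.*

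**The Trade-Off at a Given Noise Level.** A ratio of errors is uninformative below the threshold, or when the Bayes error is large. To cover these regimes, let

$$G_k(\varepsilon,\gamma)=\inf_{P_{X,Y}}\ \sup_{Z:\ \Lambda(Z)\le\gamma}\Bigl(V(Y\mid Z)-\frac1k\Bigr),$$

where the infimum is over distributions with uniform labels and $\mathrm{err}^*\le\varepsilon$.

**Theorem 3 (Record LPP and Utility Trade-Off).** *For all $k\ge2$, $\gamma\ge0$ and $0<\varepsilon\le1/4$,*

$$\frac1{16}\min\Bigl\{1,\frac{\lambda-1}{1+k\varepsilon}\Bigr\}\le G_k(\varepsilon,\gamma)\le2\min\Bigl\{1,\frac{\lambda-1}{1+k\varepsilon}\Bigr\}.$$

The denominator $k$ in (1) thus becomes $1+k\varepsilon$. For $\gamma\ge1$, the utility that can always be guaranteed is

$$I_\infty(Y;Z)=\min\{\log k,\ \gamma+\log(1/\varepsilon)\}\pm O(1).$$

**Deterministic Attributes.** One might suspect that randomised attributes are in turn responsible for our lower bounds. They are not.

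**Proposition 3.** *The values $\rho_k$, $\rho_k^\circ$ and $G_k$ are unchanged if Definition 1 ranges only over deterministic functions of $X$.*

**Takeaways.** For record attributes, the original limit is relaxed by $\log(1/\varepsilon)$ bits, and in the worst case by no more, up to a constant. Just under one bit of leakage is necessary and sufficient for the error to vanish with the Bayes error.

## 4 Learning Without the Posterior

Stadler et al. observe experimentally that censoring one attribute leaves another exposed. We show that a different repair makes measurable progress: each leaked attribute is used to improve the model of the label.

Fix $\gamma\le\log k$ with $\rho=\rho_k(\gamma)<\infty$. Let $\hat p$ be any strictly positive model of the posterior, and let $Z$ be the output of the top-two rule applied to $\hat p_X$. For $\delta>0$, a *$\delta$-complaint* is one of the following:

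1. a record attribute, given by its channel $\sigma$, and an attack $g$ with $\Pr[S=g(Y,Z)]>\lambda V(S\mid Y)+\delta$;
2. a function $h:\mathbb X\to[k]$ with $\Pr[Z\ne Y]>\rho\Pr[h(X)\ne Y]+\delta$.

**Theorem 4 (Whack-a-Mole Terminates).** *Let $L=1+\max\{\lambda,\rho\}$. Every $\delta$-complaint yields an explicit update of $\hat p$, using no further data, that lowers the cross-entropy $\mathbb E[-\ln\hat p_X(Y)]$ by more than $2\delta^2/L^2$. Consequently:*

1. *Starting from the uniform model, any adaptive sequence of complaints and updates has length at most $L^2\ln k/(2\delta^2)$.*
2. *A model whose cross-entropy is within $2\delta^2/L^2$ of optimal admits no $\delta$-complaint.*

The bound depends neither on $|\mathbb X|$ nor on the number or alphabet sizes of the attributes. If no slack is allowed, the original limit returns as a limit on learning from samples.

**Proposition 4.** *For all $k$, $n$ and $\tau>0$ there is a finite $\mathbb X$ with the following property. For every learner that maps $n$ independent labelled records to a classifier, some distribution with uniform labels and $\mathrm{err}^*\le\tau$ has*

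$$\mathbb E\,2^{\Lambda^\circ(Z)}\ge k\bigl(\mathbb E\Pr[Z=Y]-\tau\bigr).$$

*The expectations are over the learned classifier.*

## 5 Limitations and Future Work

The record LPP does not cover attributes that remain correlated with the label given the record. A hidden medical condition that influences a diagnosis is one example. For such attributes the original definition is the appropriate one.

Our optimality results concern accuracy, in the worst case over distributions. Particular tasks can be much cheaper, as Proposition 1 shows. We leave open the price for Shannon utility and the sharp constants in Theorem 3.

The top-two rule requires the user to evaluate the model, so it does not help to offload computation. Theorem 4 counts repairs and does not bound the cost of finding a complaint. We report no experiments.

## 6 Conclusions

The known impossibility of least-privilege learning is insensitive to the amount of label noise because it admits attributes of that noise. For attributes of the record, the cost is governed by ambiguous records and by the noise level. It has a sharp threshold at $\log(2-1/k)$ bits, and a simple randomised prediction pays the optimal worst-case price above that threshold.

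## Impact Statement

Our guarantees are relative to what the task label already reveals. They do not make a harmful task safe, and they do not imply differential privacy.

## A Formal Details

**Reduction to Classifiers.** Replacing $Z$ by the best guess of $Y$ from $Z$ does not increase the gain for any attribute, and this guess is wrong with probability $\mathrm{err}(Z)$. Conversely, every classifier has $\mathrm{err}(Z)\le\Pr[Z\ne Y]$. We may therefore optimise $\Pr[Z\neq Y]$ over classifiers.

For $W=(Y,Z)$, the second condition in (2) reads

$$p_x(y)\,Q(z\mid x)\le\sum_{y'}p_x(y')\,R(y';y,z).\tag{5}$$

When $x$ is fixed, we abbreviate $p_1=p_x(y_1)$ and $p_2=p_x(y_2)$.

**Proof of Lemma 1.** Write $M(w\mid x)=\Pr[W=w\mid X=x]$. If $R$ is a $\lambda$-simulator, then for every record attribute and every attack $g$,

$$\Pr[S=g(W)]=\sum_{x,w}P_X(x)\,\sigma(g(w)\mid x)\,M(w\mid x)\le\sum_{y,w}R(y;w)\Pr[S=g(w),Y=y]\le\lambda V(S\mid Y).\tag{6}$$

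Conversely, minimising $\lambda$ subject to (2) is a feasible and bounded linear program. Let $\lambda^*$ be its value. By duality, there are $\mu(x,w)\ge0$ and a probability vector $\nu$ on $[k]$ such that

$$\sum_{x,w}\mu(x,w)M(w\mid x)=\lambda^*,\qquad\sum_x\mu(x,w)\,p_x(y)\le\nu(y)\quad\text{for all }y,w.$$

Choose $t>0$ with $t\sum_w\mu(x,w)\le P_X(x)$ for all $x$. Set $\sigma(w\mid x)=t\mu(x,w)/P_X(x)$, and spread the remaining probability uniformly over $N$ new symbols.

The guess $S=W$ succeeds with probability $t\lambda^*$. On the other hand, $\Pr[S=w,Y=y]\le t\nu(y)$, and each new symbol occurs together with $Y=y$ with probability at most $\Pr[Y=y]/N$. Hence $V(S\mid Y)\le t+1/N$. Letting $N\to\infty$ completes the proof. ∎

**A Hard Family.** Fix $r\ge1$ and $0<\xi<1$. The records of $H(r,\xi)$ are triples $(i,j,t)$, where $i\ne j$ are labels and the type $t$ is *clean*, *tied* or *mixed*. The three types have weights $w_t=1$, $1/2$ and $r/(r+1)$ respectively, and

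$$p_{(i,j,t)}(y)=(1-\xi^2)\bigl(w_t\mathbf 1[y=i]+(1-w_t)\mathbf 1[y=j]\bigr)+\xi^2/k .$$

The pair $(i,j)$ is uniform and independent of the type, so the labels are uniform. The tie graph is complete. We choose positive type probabilities later; by Lemma 1, they do not affect leakage.

**Lemma 2.** *Let $\xi_n\to0$, and take classifiers on $H(r,\xi_n)$ with $\Lambda\le\gamma$. Along a subsequence, their accuracies on clean and on mixed records converge to limits $\alpha_{\rm cl}$ and $\alpha_{\rm mx}$, for which there are $A,B,C,D,E,q_1,q_2\ge0$ with*

$$A+(k-1)\bigl(B+C+D+(k-2)E\bigr)\le\lambda,\tag{7}$$

$$\alpha_{\rm cl}\le A,\qquad1\le A+(k-1)B,\tag{8}$$

$$1\le kB+2C+(k-2)E,\tag{9}$$

$$(r+1)\,\alpha_{\rm mx}=rq_1+q_2,\qquad q_1+q_2\le1,\tag{10}$$

$$q_1\le\min\{B+Cr,\ A+D/r\},\qquad q_2\le\min\{B+C/r,\ A+Dr\}.\tag{11}$$

*Proof.* The classifiers and their $\lambda$-simulators lie in a fixed compact set. Pass to a convergent subsequence. The limit $(Q,R)$ satisfies (5) with $\xi=0$, and the rows of $R$ sum to at most $\lambda$.

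Permuting the labels simultaneously in records, outputs and simulator preserves these linear constraints and both accuracies. We may therefore average over all permutations. After averaging, $R(y';y,z)$ depends only on which of its arguments coincide:

| $y'=y=z$ | $y'=y\ne z$ | $y'=z\ne y$ | $y=z\ne y'$ | all distinct |
|---|---|---|---|---|
| $A$ | $B$ | $C$ | $D$ | $E$ |

For $k=2$, set $E=0$. The row sums give (7).

Consider a record $(i,j,t)$ of weight $w$, write $Q(z)$ for its output distribution, and let $\bar w=1-w$. For $z\notin\{i,j\}$, condition (5) at the pairs $(i,i)$, $(i,j)$ and $(i,z)$ gives

$$wQ(i)\le wA+\bar wD,\qquad wQ(j)\le wB+\bar wC,\qquad wQ(z)\le wB+\bar wE.$$

At the pairs $(j,i)$ and $(j,j)$, it gives

$$\bar wQ(i)\le\bar wB+wC,\qquad\bar wQ(j)\le\bar wA+wD.$$

For clean records, $Q(i)\le A$ and all other probabilities are at most $B$, which proves (8). For tied records, $Q(i),Q(j)\le B+C$ and $Q(z)\le B+E$, and summing proves (9). For mixed records, put $q_1=Q(i)$ and $q_2=Q(j)$. By symmetry these do not depend on $(i,j)$, and (10) and (11) follow. ∎

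### A.1 Omitted Proofs

**Proof of Theorem 1.** Let $\kappa=k/(k-1)$. For $0<u\le1/\kappa$, define

$$\psi(u)=\frac{\bigl(1-\lambda(1-u)\bigr)_+\,(1-\kappa u)}{u}.$$

This function vanishes for $u\le1-1/\lambda$. For $u\ge1-1/\lambda$,

$$\psi(u)=\lambda+\kappa(\lambda-1)-\frac{\lambda-1}{u}-\lambda\kappa u\le\Bigl(\sqrt\lambda-\sqrt{\kappa(\lambda-1)}\Bigr)^2 .$$

Equality holds at the geometric mean of $1-1/\lambda$ and $1/\kappa$, or in the limit $u\to0$ if $\lambda=1$. Also $\psi\le1$, because $1-\lambda(1-u)\le u$. It remains to show that $\rho_k^\circ=1+\sup\psi$.

*Upper bound.* Output $y_1$ with probability $q=\min\{1,\lambda p_1\}$. Otherwise, sample from $p_x$ conditioned on a label other than $y_1$. Since $q\ge p_1$, we have $Q(z\mid x)\le\lambda p_x(z)$ for all $z$. Thus $\lambda$ times the identity matrix is a $\lambda$-simulator for $Z$.

Let $u=1-p_1$. By Cauchy–Schwarz, the accuracy at $x$ is at least $q(1-u)+(1-q)u/(k-1)$. The error at $x$ is therefore at most

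$$u+(1-q)(1-\kappa u)=u\,(1+\psi(u)).$$

Averaging over $x$ gives the bound.

*Lower bound.* Let $X$ be uniform on $[k]$, with $p_x(x)=1-u$ and all other labels equally likely. The Bayes error is $u$. A classifier with a $\lambda$-simulator satisfies $Q(x\mid x)\le(1-u)\sum_yR(y;x)$. Averaging over $x$ gives $q\triangleq\Pr[Z=X]\le\lambda(1-u)$. Its error is $u+(1-q)(1-\kappa u)\ge u(1+\psi(u))$. ∎

**Proof of Proposition 1.** For $t\in T(\mathbb X)$, set $R(t;y,t)=\max_{x:T(x)=t}p_x(y)/p_x(t)$, and set all other entries to zero. The left side of (5) vanishes unless $z=T(x)$. In that case, the term $y'=z$ on the right is at least $p_x(y)$. Lemma 1 gives the first claim. In the special case, row $t$ sums to $1/p_x(t)\le1/(1-\eta)$, for any $x$ with $T(x)=t$. ∎

**Proof of Proposition 2.** Let $R$ be a $\lambda$-simulator for $(Y,Z)$, and put $m(y,z)=\sum_{y'}R(y';y,z)$. Then $\sum_{y,z}m(y,z)\le k\lambda$. Whenever $y$ maximises $p_x$, condition (5) implies $Q(z\mid x)\le m(y,z)$.

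Fix a spanning tree of the tie graph, and a record $x_e$ witnessing each edge $e$. Given $z$, choose $x^*$ maximising $Q(z\mid x)$, and root the tree at a likeliest label of $x^*$. Matching every other label with the edge to its parent gives

$$\sum_ym(y,z)\ge\max_xQ(z\mid x)+\sum_eQ(z\mid x_e).$$

Summing over $z$ yields $k\lambda\ge2^{\mathcal L(X\to Z)}+k-1$, which is the first claim. The second follows from $kV(Y\mid Z)\le2^{\mathcal L(X\to Z)}$. ∎

**Proof of Theorem 2.** Define

$$\phi_1(r)=1+(r-1)\bigl(1-\beta-c(r-1)\bigr),\qquad\phi_2(r)=(r+1)\Bigl(1-\beta-c\,\frac{(r-1)^2}{r}\Bigr).$$

Since $\phi_2-\phi_1=1-2\beta-c(r-1)^2/r$, the right side of (4) equals $\Phi=\max_{r\ge1}\max\{\phi_1(r),\phi_2(r)\}$.

*Leakage of the top-two rule.* In both cases of (3), $kb+2c\ge1$. If any probability remains after $y_1$ and $y_2$, it equals

$$1-2b-c(r+1/r)\le1-2b-2c\le(k-2)b.$$

So nothing remains when $k=2$, and in general every other label receives probability at most $b$. We claim that

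$$p_x(y)\,Q(z\mid x)\le b\,p_x(y)+c\,p_x(z)\qquad\text{for all }y\ne z.$$

For $z=y_1$, this follows from $r\,p_x(y)\le rp_2=p_1$. For $z=y_2$, it follows from $p_x(y)/r\le p_1/r=p_2$. For other $z$, it follows from $Q(z\mid x)\le b$. Hence (5) holds for the matrix whose only nonzero entries are

$$R(y;y,y)=1,\qquad R(y;y,z)=b,\qquad R(z;y,z)=c\qquad(y\ne z).\tag{12}$$

Each row sums to $1+(k-1)(b+c)=\lambda$, so $\Lambda(Z)\le\gamma$.

*Error of the top-two rule.* The error at $x$ is at most

$$1-p_1Q_1-p_2Q_2=(1-p_1)+p_2\,(r-rQ_1-Q_2).$$

The last bracket is nonnegative and $p_2\le1-p_1$. The error is therefore at most $(1-p_1)(r+1-rQ_1-Q_2)$.

If $Q_1=1$, the second factor is $1=\phi_1(1)$. Otherwise $Q_1=\beta+c(r-1)$. The factor then equals $\phi_1(r)$ if $Q_2=1-Q_1$, and $\phi_2(r)$ if $Q_2=b+c/r$. Thus, for every $x$,

$$1-\sum_yp_x(y)\,Q(y\mid x)\le\Phi\cdot\bigl(1-\max_yp_x(y)\bigr).\tag{13}$$

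Averaging over $x$ gives $\rho_k(\gamma)\le\Phi$.

*Lower bound.* Let $\lambda\in[1,k]$ be arbitrary, and suppose that $\rho_k(\gamma)<\rho<\infty$. Fix $r\ge1$. In $H(r,\xi)$, give the mixed type probability $\xi$, the tied type $\xi^2$, and the clean type the rest. Then

$$\mathrm{err}^*=\frac{\xi}{r+1}+O(\xi^2).$$

For each small $\xi$, some classifier has $\Lambda\le\gamma$ and error at most $\rho\,\mathrm{err}^*$. Apply Lemma 2 to these classifiers as $\xi\to0$. The error bound forces

$$\alpha_{\rm cl}=1,\qquad\rho\ge(r+1)(1-\alpha_{\rm mx})=r+1-rq_1-q_2.$$

By (8), $A\ge1$. Put $c'=\beta-B$. Then (7) gives $C+(k-2)E\le c'\le\beta$, and (9) gives

$$1\le kB+2c'=k\beta-(k-2)c'.$$

Hence $\beta\ge1/k$. Moreover $c'\le c$, where we extend (3) by $c=0$ when $\beta=1/k<1/2$.

By (11), $q_1\le\beta+c'(r-1)$ and $q_2\le\beta-c'(r-1)/r$. Using also $q_1+q_2\le1$, we obtain

$$rq_1+q_2\le1+(r-1)\bigl(\beta+c'(r-1)\bigr),\qquad rq_1+q_2\le(r+1)\Bigl(\beta+c'\,\frac{(r-1)^2}{r}\Bigr).$$

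Both right sides are nondecreasing in $c'$. Therefore $\rho\ge\max\{\phi_1(r),\phi_2(r)\}$ for every $r\ge1$.

If $c=0$, then $\phi_1$ is unbounded, which is a contradiction. A finite price thus requires one of the two cases of (3), and in those cases $\rho\ge\Phi$. Letting $\rho$ decrease to $\rho_k(\gamma)$ completes the proof. ∎

**Proof of Theorem 3.** *Lower bound.* Let $\tau=\min\{1,(\lambda-1)/(1+2k\varepsilon)\}$ and $r=p_1/p_2$. Release $y_1$ with probability $\tau\min\{1,2\varepsilon r\}$, and otherwise release a symbol $\bot$. Condition (5) holds with nonzero entries

$$R(y;y,\bot)=1,\qquad R(y;y,y)=\tau,\qquad R(z;y,z)=2\varepsilon\tau\quad(y\ne z),$$

because $r\,p_x(y)\le p_1$ for $y\ne y_1$. Each row sums to $1+\tau(1+2\varepsilon(k-1))\le\lambda$.

Guess the released label, or a uniformly random label after $\bot$. The accuracy above $1/k$ is

$$\tau\,\mathbb E\bigl[\min\{1,2\varepsilon r\}\,(p_1-\tfrac1k)\bigr]\ge\tau\,\mathbb E\bigl[p_1-\tfrac1k-r(1-2\varepsilon r)_+\,p_2\bigr].$$

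We have $r(1-2\varepsilon r)_+\le1/(8\varepsilon)$, $\mathbb Ep_1\ge1-\varepsilon$ and $\mathbb Ep_2\le\varepsilon$. The right side is therefore at least $\tau(1-\varepsilon-1/k-1/8)\ge\tau/8$. Finally, $\tau\ge\frac12\min\{1,(\lambda-1)/(1+k\varepsilon)\}$.

*Upper bound.* Use $H(r,\xi)$ with $r=1/\varepsilon$, and give the clean and tied types probability $\xi$ each. As $\xi\to0$, the Bayes error tends to $1/(r+1)<\varepsilon$. Apply Lemma 2 to most accurate classifiers with $\Lambda\le\gamma$, which exist by Lemma 1 and compactness. Their accuracy tends to $\alpha_{\rm mx}$ along the subsequence.

Let $m=A+(k-1)B$, so that $m\ge1$ by (8). By (11), each $q\in\{q_1,q_2\}$ is at most $A+Dr$ and at most $B+Cr$. Together with (7), this gives

$$kq\le m+r\bigl(D+(k-1)C\bigr)\le m+r(\lambda-m)\le1+r(\lambda-1).$$

By (10), $G_k\le(\lambda-1)/(k\varepsilon)$. Proposition 2 on the same family gives $G_k\le\lambda-1$, and trivially $G_k\le1$. The claim follows from $\min\{1,1/(k\varepsilon)\}\le2/(1+k\varepsilon)$. ∎

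**Proof of Proposition 3.** Restricting the attributes can only make more feature maps admissible. For the converse, let $W$ be $Z$ or $(Y,Z)$, as appropriate. Fix a distribution and a number $t$ such that every classifier with leakage at most $\gamma$ has error greater than $t$.

Replace $X$ by $(X,J)$, where $J$ is uniform on $[N]$ and independent of $(X,Y)$. This preserves the Bayes error and the label distribution. It suffices to show that, for large $N$, every classifier on $(X,J)$ with error at most $t$ has gain above $\gamma$ for some deterministic attribute.

The classifiers on $X$ with error at most $t$ form a compact set. Each has a record attribute with $V(S\mid W)-\lambda V(S\mid Y)>0$, and this difference is continuous in the classifier. By compactness, finitely many attributes suffice for all of them. We may thus assume that each has at most $m$ values and that the difference is at least some $\theta>0$.

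Let $Q'$ be a classifier on $(X,J)$ with error at most $t$. Its average over $J$ is a classifier on $X$ with the same error. Let $\sigma$ be the attribute supplied above for this average. Draw the values $F(x,j)\sim\sigma(\cdot\mid x)$ independently, and regard $F$ as a deterministic attribute. Then

$$\Pr[F(X,J)=s,Y=y,Z=z]=\sum_{x,j}\frac{P_X(x)}N\,p_x(y)\,Q'(z\mid x,j)\,\mathbf 1[F(x,j)=s].$$

Over the draw of $F$, this quantity has mean $\Pr[S=s,Y=y,Z=z]$ and variance at most $1/N$. For some $F$, the two joint distributions are therefore within $mk^2/\sqrt N$ in $\ell_1$.

Guessing probabilities are 1-Lipschitz in this norm. Hence $V(F\mid W)>\lambda V(F\mid Y)$ as soon as $(1+\lambda)mk^2/\sqrt N<\theta$. This choice of $N$ does not depend on $Q'$. ∎

**Proof of Theorem 4.** Let $Q$ be the top-two rule for $\hat p$, and let $R$ be the matrix (12). For the two kinds of complaint, define respectively

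$$f(x,y)=\sum_zQ(z\mid x)\,\sigma(g(y,z)\mid x)-\sum_{v,z}R(y;v,z)\,\sigma(g(v,z)\mid x),$$

$$f(x,y)=1-Q(y\mid x)-\rho\,\mathbf 1[h(x)\ne y].$$

In both cases, $f$ has three properties.

- It takes values in $[1-L,1]$.
- For every $x$, we have $\sum_y\hat p_x(y)f(x,y)\le0$. This follows from (5) in the first case and from (13) in the second, both applied to $\hat p_x$.
- Under the true distribution, $\mathbb Ef(X,Y)>\delta$. In the first case, this follows from the complaint and the last inequality of (6). In the second, it is the complaint itself.

Update the model to $\hat p_x'(y)\propto\hat p_x(y)\exp(\eta f(x,y))$, with $\eta=4\delta/L^2$. By Hoeffding's lemma, the natural logarithm of the normalising constant is at most $\eta^2L^2/8$ for every $x$. The cross-entropy therefore falls by more than $\eta\delta-\eta^2L^2/8=2\delta^2/L^2$.

Cross-entropy is nonnegative and equals $\ln k$ for the uniform model, which gives the first consequence. It cannot fall below its optimum, which gives the second. ∎

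**Proof of Proposition 4.** Choose $\eta\in(0,1)$ and $N$ with $\eta+(2n+1)/N\le\tau$. Let $X$ be uniform on $[k]\times[N]$. Under $P_0$, the label of $(i,j)$ is $i$ with probability $1-\eta$, and is uniform otherwise. For $j\in[N]$, obtain $P_j$ from $P_0$ by giving the records $(1,j),\dots,(k,j)$ uniform posteriors. Each $P_j$ has uniform labels and Bayes error at most $\eta+1/N$.

For a classifier $Q$, let $a_j=\frac1k\sum_iQ(i\mid i,j)$, and let $\bar a$ be the average of the $a_j$. Under $P_j$, the accuracy is at most $\bar a+\eta+1/N$. Under $P_j$, any simulator for $Z$ also satisfies $Q(i\mid i,j)\le\frac1k\sum_yR(y;i)$. Summing over $i$ gives $2^{\Lambda^\circ(Z)}\ge ka_j$.

When the learner's sample is drawn from $P_0$, some $j$ has $\mathbb E[a_j-\bar a]\ge0$. Samples from $P_0$ and from $P_j$ are within total variation distance $n/N$, and $|a_j-\bar a|\le1$. Under $P_j$, we therefore have $\mathbb E[a_j-\bar a]\ge-2n/N$. Combining these bounds,

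$$\tfrac1k\,\mathbb E\,2^{\Lambda^\circ(Z)}\ge\mathbb E\,\bar a-\frac{2n}N\ge\mathbb E\Pr[Z=Y]-\tau.\qquad∎$$
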